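# On the logarithmic factor in adaptive Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider hierarchical log spline priors with fixed weights on a bounded countable set $I$ of smoothness levels, and ask how the posterior rate of convergence depends on the shape of $I$. We determine the exact almost sure rate over a ball of $C^\beta[0,1]$, for arbitrary weights and every $\beta<\sup I$. For $\beta$ in the closure of $I$, and under a mild condition on the weights, the loss against the minimax rate is a power of $\log n$ with sharp exponent $\kappa=\beta/(2\beta+1-p)$, where $p$ is the right porosity of $I$ at $\beta$. For a single self-similar density the exponent need not converge: if $I$ accumulates at $\beta$ from the right, its cluster values fill $[(1-p)\kappa,\kappa]$. Finite index sets are a worst case. For them the factor $\sqrt{\log n}$ cannot be removed, contrary to Theorem 3.1 of Xing [13], and we find its sharp constant.

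## 1. Introduction

A standard way to adapt to unknown smoothness is to attach a model to each of countably many smoothness levels and to average over them. This paper concerns the effect of the choice of levels. Let $X_1,X_2,\ldots$ be independent with law $P_0$ and density $f_0$. For each $\gamma$ in an at most countable set $I$, let $\Pi_{n,\gamma}$ be a prior on densities, and let $\lambda_{n,\gamma}>0$ be weights with sum one. The prior $\Pi_n=\sum_\gamma\lambda_{n,\gamma}\Pi_{n,\gamma}$ has the posterior

$$\Pi_n(A\mid X_1,\ldots,X_n)=\frac{\sum_\gamma\lambda_{n,\gamma}\int_AR_n(f)\,\Pi_{n,\gamma}(df)}{\sum_\gamma\lambda_{n,\gamma}\int R_n(f)\,\Pi_{n,\gamma}(df)},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}.$$

We are interested in the case where $\Pi_{n,\gamma}$ is a flat prior on log splines of dimension about $n^{1/(2\gamma+1)}$. The benchmark for $f_0\in C^\beta[0,1]$ is the minimax rate $\varepsilon_{n,\beta}=n^{-\beta/(2\beta+1)}$.

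With fixed weights $\lambda_{n,\gamma}=\lambda_\gamma$, Ghosal, Lember and van der Vaart [6; 7] obtained the rate $\varepsilon_{n,\beta}\sqrt{\log n}$. For finite $I$ they removed the logarithm by special weights depending on $n$. Xing [13] gave almost sure versions of their general theorems, and asserted in his Theorem 3.1 that for finite $I$ the logarithm disappears with fixed weights too. Sieve priors that charge every dimension give the rate $\varepsilon_{n,\beta}(\log n)^{\beta/(2\beta+1)}$, see Arbel, Gayraud and Rousseau [1]. For such priors Rousseau and Szabó [9; 10] proved upper and lower bounds in terms of a balance between bias and dimension. Differently constructed priors can avoid logarithms altogether [5; 8; 12].

Thus the three exponents $0$, $\beta/(2\beta+1)$ and $1/2$ are on record for priors that differ mainly in the list of models they offer. Our question is which property of $I$ decides the exponent. The answer is the right porosity

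$$p=p(I,\beta)=\limsup_{t\downarrow0}\frac{\ell(t)}t\in[0,1],$$

where $\ell(t)$ is the length of the longest open subinterval of $(\beta,\beta+t)$ that misses $I$. This is a classical notion of real analysis, see [14]. We find the exact rate for arbitrary fixed weights (Theorem 3.4) and deduce that the best possible exponent is $\beta/(2\beta+1-p)$ (Theorem 3.5). Every value between $\beta/(2\beta+1)$ and $1/2$ occurs. Gaps in $I$ can also make the error at one fixed density oscillate between different powers of $\log n$ (Theorem 3.6).

A finite set has $p=1$, so Theorem 3.1 of [13] cannot hold. For an explicit counterexample take $I=\{1,2\}$, linear splines, any fixed weights, and the $C^1$ density

$$f_0(x)\propto\exp\Big(a\sum_{j\ge1}2^{-5j/3}\sqrt j\,\cos(2^{j+1}\pi x)\Big)$$

with a small $a>0$. Almost surely the posterior settles at a distance of exact order $n^{-1/3}\sqrt{\log n}$ from $f_0$ (Theorem 3.7). We also show that exponentially small weights on the smoother models are necessary for the minimax rate (Theorem 3.8).

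We write $H$ for the Hellinger distance, $D(f)=P_0\log(f_0/f)$ and $\rho(f,g)=\|\log f-\log g\|_2$. Norms refer to a dominating probability measure. The relation $a\lesssim b$ stands for $a\le Cb$ with $C$ independent of $n$ and of the model, and $a\approx b$ for the two-sided bound. The constants $c,C$ may change from line to line. We abbreviate $X_1,\ldots,X_n$ to $X^n$.

## 2. Model Selection and Rates of Convergence

Suppose that $\Pi_{n,\gamma}$ lives on a set of densities $\mathcal P_J$, where $J=J_{n,\gamma}\ge2$ is an integer. Several indices may share the same $J$, so we put

$$\mathcal J_n=\{J_{n,\gamma}:\gamma\in I\},\qquad\Lambda_n(J)=\sum_{\gamma:\,J_{n,\gamma}=J}\lambda_{n,\gamma},$$

and regard the prior and the posterior as distributions of the pair $(J,f)$. Define

$$b_J=\inf_{f\in\mathcal P_J}D(f),\qquad Q_n(J)=nb_J+\frac J2\log\frac nJ+\log\frac1{\Lambda_n(J)},\qquad Q_n^*=\min_{J\in\mathcal J_n}Q_n(J).$$

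**Theorem 2.1.** *Assume that for some $A\ge1$ and $\alpha>0$ the following hold for all large $n$, all $\gamma\in I$ and $J=J_{n,\gamma}$:*

(1) *$\mathcal P_J$ is $\rho$-compact, and $\|\log f\|_\infty\le A$ for all $f\in\mathcal P_J\cup\{f_0\}$;*

(2) *the functions $\log f$, $f\in\mathcal P_J$, lie in a $J$-dimensional linear space $S_J$ on which $\sup|s|\le A\sqrt J\|s\|_2$;*

(3) *$(\varepsilon/A)^J\le\Pi_{n,\gamma}(f:\rho(f,f_1)\le\varepsilon)\le(A\varepsilon)^{J-1}$ for all $f_1\in\mathcal P_J$ and $0<\varepsilon\le1$;*

(4) *$n^\alpha\le J\le n^{1-\alpha}$.*

*Then for every $\eta>0$ there are $c,C>0$ such that the set $G_n(\eta)$ of pairs $(J,f)$ with $J\in\mathcal J_n$, $f\in\mathcal P_J$ and*

$$Q_n(J)\le(1+\eta)Q_n^*,\qquad\max\Big(b_J,\frac{cJ}n\Big)\le D(f)\le(1+\eta)b_J+\frac{CJ}n$$

*satisfies $\Pi_n(G_n(\eta)\mid X^n)\to1$ almost surely.*

The proof is in the Appendix. The criterion $Q_n$ is a population form of that of Schwarz [11], and $Q_n^*/n$ is an index of resolvability in the sense of Barron and Cover [2]. The closest earlier result is Lemma 2 of [10], which locates the dimension in probability and up to a large constant factor in the criterion. We shall need arbitrary weights, the factor $1+\eta$, and almost sure convergence.

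The sets $G_n(\eta)$ are not random, so the theorem reduces our problem to a deterministic one. By condition (4), for large $n$,

$$Q_n(J)\approx nb_J+J\log n+\log\frac1{\Lambda_n(J)},\qquad\text{and}\qquad nD(f)\le(1+\eta)^2Q_n^*\ \text{ on }G_n(\eta).\tag{2.1}$$

Under condition (1), the quantities $\sqrt{D(f)}$, $\rho(f,f_0)$, $H(f,f_0)$ and $\|f-f_0\|_2$ are comparable; see (4.1) for the first. Rates therefore mean the same for all four.

## 3. Log Spline Density Models

Fix an integer $q\ge1$ and assume that $I\subset[\gamma_0,q]$ for some $\gamma_0>0$. For $J>q$, let $S_J$ be the space of splines of order $q$ on the partition of $[0,1]$ into $J-q+1$ equal intervals. Its B-spline basis $B=(B_1,\ldots,B_J)$ is a nonnegative partition of unity. Given $M\ge1$, let $\mathcal P_J$ consist of the densities

$$f_\theta=\exp\big(\theta^TB-c(\theta)\big),\qquad\theta\in\Theta_J=\Big\{\theta\in[-M,M]^J:\sum_j\theta_j=0\Big\}.$$

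Take $J_{n,\gamma}=q-1+\lceil n^{1/(2\gamma+1)}\rceil$. As in [13], the prior $\Pi_{n,\gamma}$ is induced by a Lebesgue density on $\Theta_J$ with values in $[d_1^J,d_2^J]$, for fixed $0<d_1\le d_2$.

The norm $\|w\|_{C^\beta}$ is the sum of the uniform norms of the derivatives of order $j<\beta$ and the $(\beta-j)$-Hölder constant of the last of them. We use the standard estimates

$$\|\theta\|_\infty\le C_q\|\theta^TB\|_\infty,\qquad\|\theta\|_2\approx\sqrt J\,\|\theta^TB\|_2,\qquad\operatorname{dist}_\infty(w,S_J)\lesssim J^{-\beta}\|w\|_{C^\beta}\tag{3.1}$$

for $0<\beta\le q$, see [4] and Section 7 of [7].

The true density is $f_0=e^w/\int e^w$, and we write $b_J(w)$ when $w$ varies. For arbitrary $L>0$ and $0<m\le M/(4C_q)$, put

$$W_\beta=\{w:\|w\|_{C^\beta}\le L,\ \|w\|_\infty\le m\}.$$

This set is compact in the uniform norm. A property holds for *generic* $w$ if it holds on a dense $G_\delta$ subset of $W_\beta$. Write $\varepsilon_n=\varepsilon_{n,\beta}$ and $h_k(x)=\cos(2\pi kx)$. The next three lemmas are proved in the Appendix.

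**Lemma 3.1.** *Conditions (1)–(4) hold for every continuous $w$ with $\|w\|_\infty\le m$. Uniformly in such $w$,*

$$\operatorname{dist}_2(w,S_J)^2\lesssim b_J(w)\lesssim\operatorname{dist}_\infty(w,S_J)^2.$$

*In particular, $b_J\lesssim J^{-2\beta}$ on $W_\beta$.*

**Lemma 3.2.** (a) *There is $c_0>0$ such that $\operatorname{dist}_2(h_k,S_J)\ge1/8$ whenever $k$ is a power of two and $J\le c_0k$.*

(b) *Let $0<\xi<q$ and $\nu\in\{0,1\}$. Uniformly in small $a>0$, the function*

$$w=a\sum_{j\ge1}2^{-\xi j}j^{\nu/2}h_{2^j}\tag{3.2}$$

*satisfies $b_J(w)\approx a^2J^{-2\xi}(\log J)^\nu$.*

**Lemma 3.3.** *Let $0<\beta<\sup I$.*

(a) *Let $a_n\ge\varepsilon_n$, let $k_n$ be powers of two, and suppose that $a_nk_n^\beta\to0$ along an infinite set $N$. Then a generic $w\in W_\beta$ satisfies, for infinitely many $n\in N$ and all $J\in\mathcal J_n$,*

$$b_J<Ca_n^2,\qquad\text{and}\qquad b_J>ca_n^2\ \text{ if }J\le c_0k_n.\tag{3.3}$$

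(b) *Let $I$ be finite, and put $b_n^+=\min_{\gamma\in I,\,\gamma>\beta}b_{J_{n,\gamma}}$. For each $v>0$, a generic $w\in W_\beta$ has a subsequence along which $b_n^+/(\varepsilon_n^2\log n)\to v$.*

Except in Theorem 3.8, the weights $\lambda_{n,\gamma}=\lambda_\gamma$ are fixed. Define

$$\delta_n^2=\min_{J\in\mathcal J_n}\Big\{J^{-2\beta}+\frac{J\log n+\log(1/\Lambda_n(J))}n\Big\}.$$

Using any one index shows that $\delta_n\to0$. Minimizing the first two terms over all real $J>0$ gives

$$\delta_n\gtrsim\varepsilon_n(\log n)^{\beta/(2\beta+1)}.\tag{3.4}$$

**Theorem 3.4.** *Let $0<\beta<\sup I$.*

(i) *There is $r>0$ such that $\Pi_n(H(f,f_0)\ge r\delta_n\mid X^n)\to0$ almost surely for every $w\in W_\beta$.*

(ii) *Let $r_n>0$ and $\liminf r_n/\delta_n=0$. Then for generic $w\in W_\beta$ there is a non-random subsequence along which $\Pi_n(H(f,f_0)\le rr_n\mid X^n)\to0$ almost surely for every $r>0$.*

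*Hence $r_n$ is a rate of convergence at every $w\in W_\beta$, almost surely or in probability, if and only if $\delta_n=O(r_n)$.*

*Proof.* Lemma 3.1 gives $Q_n^*\lesssim n\delta_n^2$, so (i) follows from (2.1).

For (ii), let $r_n/\delta_n\to0$ along $N$. Put $a_n=(\delta_n\max(r_n,\varepsilon_n))^{1/2}$, and choose powers of two with $k_n^{-\beta}\approx(a_n\delta_n)^{1/2}$. By (3.4), along $N$,

$$\max(r_n,\varepsilon_n)=o(a_n),\qquad a_n=o(k_n^{-\beta}),\qquad k_n^{-\beta}=o(\delta_n).$$

Take $w$ as in Lemma 3.3(a), and consider only those $n\in N$ for which (3.3) holds. For a fixed $\gamma\in I$ with $\gamma>\beta$,

$$Q_n^*\le Q_n(J_{n,\gamma})\lesssim na_n^2+n^{1/(2\gamma+1)}\log n+\log(1/\lambda_\gamma)=o(n\delta_n^2).$$

If $J\in\mathcal J_n$ and $J>c_0k_n$, then $J^{-2\beta}\le\delta_n^2/2$ for large $n$. The definition of $\delta_n$ forces $J\log n+\log(1/\Lambda_n(J))\ge n\delta_n^2/2$, so $Q_n(J)\gtrsim n\delta_n^2$. Consequently every pair in $G_n(1)$ has $J\le c_0k_n$, and hence $D(f)\ge b_J>ca_n^2$. Since $a_n/r_n\to\infty$, Theorem 2.1 gives (ii). □

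The restriction $\beta<\sup I$ is needed. If $\beta$ is the largest element of $I$, then $Q_n^*\lesssim J_{n,\beta}\log n$, and every $J\in\mathcal J_n$ is at least $J_{n,\beta}$. So $J\approx J_{n,\beta}$ and $D(f)\lesssim\varepsilon_n^2$ on $G_n(1)$. By (3.4), this is the only element of $I$ at which fixed weights give the minimax rate.

To evaluate $\delta_n$ we assume that, for some $B_0>0$,

$$\sum_{\gamma'\in I:\,|\gamma'-\gamma|\le t}\lambda_{\gamma'}\ge\exp(-e^{B_0/t})\qquad\text{for all }\gamma\in I,\ 0<t\le1.\tag{3.5}$$

This is automatic for finite $I$, and every $I$ carries such weights. Indeed, for each $j\ge1$ put mass $j^{-3}$ on each point of a maximal $1/j$-separated subset of $I$, add any summable positive masses, and normalize.

**Theorem 3.5.** *Assume (3.5). Let $\beta<\sup I$ belong to the closure of $I$, and let $p=p(I,\beta)$. Then*

$$\limsup_{n\to\infty}\frac{\log(\delta_n/\varepsilon_n)}{\log\log n}=\kappa:=\frac\beta{2\beta+1-p}.$$

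*Consequently, for each $\eta>0$, the sequence $\varepsilon_n(\log n)^{\kappa+\eta}$ is an almost sure rate of convergence at every $w\in W_\beta$. At generic $w\in W_\beta$, the sequence $\varepsilon_n(\log n)^{\kappa-\eta}$ is not a rate even in probability.*

*Proof.* Put

$$x(\gamma)=\frac1{2\beta+1}-\frac1{2\gamma+1},\qquad\zeta_n=\frac{\log\log n}{\log n},\qquad\varphi(u)=\max(2\beta u,1-u).$$

For $J=J_{n,\gamma}$ and $u=x(\gamma)/\zeta_n$ we have, uniformly in $\gamma$,

$$J\approx n\varepsilon_n^2(\log n)^{-u},\qquad J^{-2\beta}+\frac{J\log n}n\approx\varepsilon_n^2(\log n)^{\varphi(u)}.\tag{3.6}$$

Let $\Gamma$ be the closure of $x(I)$, and let $\Phi_n=\min_{x\in\Gamma}\varphi(x/\zeta_n)$. Since $0\in\Gamma$, we have $0<\Phi_n\le1$. We claim that

$$\delta_n^2\approx\varepsilon_n^2(\log n)^{\Phi_n}.\tag{3.7}$$

The lower bound follows from (3.6). For the upper bound, choose $\gamma\in I$ with $x(\gamma)$ within $1/\log n$ of a minimizer, and set $t=B_0(2\beta+2)/\log n$. For all indices within $t$ of $\gamma$, the second quantity in (3.6) is of order $\varepsilon_n^2(\log n)^{\Phi_n}$. By (3.5) these indices have total weight at least $\exp(-n^{1/(2\beta+2)})$, and they give at most $n$ different dimensions. One of these dimensions therefore satisfies

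$$\log(1/\Lambda_n(J))\le n^{1/(2\beta+2)}+\log n=o(n\varepsilon_n^2).$$

This proves (3.7), and it remains to show that $\limsup\Phi_n=2\kappa$.

Call $(y,z)$ a gap if $0\le y\le z$, $z>0$ and the open interval $(y,z)$ misses $\Gamma$; we allow $y=z$. The function $x$ is increasing, with $x(\beta)=0$ and $x'(\beta)>0$. The definition of $p$ therefore says that

$$1-p=\liminf y/z\qquad\text{over gaps }(y,z)\text{ with }z\to0.\tag{3.8}$$

Set $u_+=1/(2\beta+1-p)$ and $u_-=(1-p)u_+$. Then

$$2\beta u_+=1-u_-=2\kappa,\qquad\{\varphi\le2\kappa\}=[u_-,u_+].$$

If $p=1$, then $\Phi_n\le1=2\kappa$. If $p<1$ and $\eta>0$, the endpoints of $(u_-\zeta_n,(u_++\eta)\zeta_n)$ have a fixed ratio smaller than $1-p$. By (3.8) this interval meets $\Gamma$ for all large $n$, and then $\Phi_n\le2\kappa+2\beta\eta$. Thus $\limsup\Phi_n\le2\kappa$.

Conversely, take gaps $(y_i,z_i)$ with $z_i\to0$ and $y_i/z_i\to1-p$. Since $\zeta_n\to0$ and $\zeta_{n+1}/\zeta_n\to1$, there are $n_i\to\infty$ with $z_i/\zeta_{n_i}\to u_+$. Every point of $\Gamma$ is at most $y_i$ or at least $z_i$, so

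$$\Phi_{n_i}\ge\min\big(1-y_i/\zeta_{n_i},\ 2\beta z_i/\zeta_{n_i}\big)\longrightarrow2\kappa.$$

The assertions about rates now follow from Theorem 3.4. □

For example, the levels $\beta+\sigma^j$ with $0<\sigma<1$ give $\kappa=\beta/(2\beta+\sigma)$. The levels $\beta+1/j$ give $\beta/(2\beta+1)$, and the levels $\beta+2^{-j^2}$ give $1/2$. If $I$ is dense in a right neighbourhood of $\beta$, then (3.7) shows that the lower bound (3.4) is attained up to a constant.

We next follow a single density through all sample sizes. We say that real functionals $T_n(f)$ have *cluster set* $[t_1,t_2]$ if the following two properties hold.

* For every $\eta>0$, $\Pi_n(t_1-\eta\le T_n\le t_2+\eta\mid X^n)\to1$ almost surely.
* For every $t\in[t_1,t_2]$ there is a non-random subsequence along which $\Pi_n(|T_n-t|>\eta\mid X^n)\to0$ almost surely for every $\eta>0$.

The numbers $t$ that admit such a subsequence form a closed set, by a diagonal choice and the Borel–Cantelli lemma.

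Call $f_0$ *self-similar* of order $\beta$ if $w$ is continuous, $\|w\|_\infty\le m$ and $b_J\approx J^{-2\beta}$. The Weierstrass function (3.2) with $\xi=\beta$ and $\nu=0$ is an example.

**Theorem 3.6.** *Assume (3.5), let $\beta$ be the limit of a strictly decreasing sequence in $I$, and let $f_0$ be self-similar of order $\beta$. Define $T_n$ by $H(f,f_0)=\varepsilon_n(\log n)^{T_n(f)}$. Then $T_n$ has cluster set $[(1-p)\kappa,\kappa]$.*

*Proof.* We keep the notation of the previous proof. Let $(J,f)\in G_n(1)$, with $J=J_{n,\gamma}$ and $u=x(\gamma)/\zeta_n$. By self-similarity, (2.1), (3.6) and (3.7), uniformly on $G_n(1)$,

$$\varphi(u)\le\Phi_n+o(1).\tag{3.9}$$

Hence $u_--o(1)\le u\le u_++o(1)$. Moreover,

$$D(f)\approx b_J+J/n\approx\varepsilon_n^2\big((\log n)^{2\beta u}+(\log n)^{-u}\big).$$

As $u_-\ge0$, it follows that $T_n=\beta u+o(1)$. Since $[\beta u_-,\beta u_+]=[(1-p)\kappa,\kappa]$, this proves the first property of a cluster set. It also settles the case $p=0$.

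Let $p>0$. Because $\Gamma$ accumulates at $0$ from the right, we can enlarge the gaps $(y_i,z_i)$ so that both endpoints are positive points of $\Gamma$, while still $z_i\to0$. By (3.8), still $y_i/z_i\to1-p$. Fix $v\in(u_-,u_+)$.

Suppose first that $v\ge1/(2\beta+1)$, and choose $n_i$ with $z_i/\zeta_{n_i}\to v$. Then $\Phi_{n_i}\le2\beta v+o(1)$. An index with $x(\gamma)\le y_i$ has $\varphi(u)\ge1-(1-p)v-o(1)$. Since $v<u_+$, we have $1-(1-p)v>2\beta v$, so (3.9) excludes these indices. For the others $u\ge v-o(1)$, and (3.9) forces $u\to v$.

Suppose next that $v<1/(2\beta+1)$, and choose $n_i$ with $y_i/\zeta_{n_i}\to v$. Then $\Phi_{n_i}\le1-v+o(1)$. An index with $x(\gamma)\ge z_i$ has $\varphi(u)\ge2\beta z_i/\zeta_{n_i}\to2\beta v/(1-p)\in(0,\infty]$. This limit exceeds $1-v$ because $v>u_-$, so these indices are excluded. For the others $u\le v+o(1)$, and again (3.9) forces $u\to v$.

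In both cases $T_{n_i}\to\beta v$ uniformly on $G_{n_i}(1)$. The two endpoints follow by closedness. □

For finite index sets we can also identify the constant.

**Theorem 3.7.** *Let $I$ be finite, and let $\beta\in I$ with $\beta<\max I$. Put $V_n(f)=D(f)/(\varepsilon_n^2\log n)$ and $v_*=\beta/(2\beta+1)$.*

(i) *For every $w\in W_\beta$ and $\eta>0$, $\Pi_n(V_n>v_*+\eta\mid X^n)\to0$ almost surely.*

(ii) *For generic $w\in W_\beta$, the cluster set of $V_n$ is $[0,v_*]$.*

(iii) *Let $\gamma'$ be the successor of $\beta$ in $I$. Let $w$ be given by (3.2) with $\xi=\beta(2\gamma'+1)/(2\beta+1)$, $\nu=1$ and a small $a>0$. Then $w\in W_\beta$, and for some $c>0$, along the whole sequence,*

$$\Pi_n\big(\|f-f_0\|_2\le c\,\varepsilon_n\sqrt{\log n}\mid X^n\big)\longrightarrow0\qquad\text{almost surely.}$$

*Proof.* For $w\in W_\beta$ we have $Q_n(J_{n,\beta})=(v_*+o(1))\,n\varepsilon_n^2\log n$. Together with (2.1), this gives (i).

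For $\gamma<\beta$, the value $Q_n(J_{n,\gamma})$ is of larger order than $n\varepsilon_n^2\log n$. For $\gamma>\beta$ it equals $nb_{J_{n,\gamma}}+o(n\varepsilon_n^2)$. Suppose that $b_n^+/(\varepsilon_n^2\log n)$ stays in a compact subset of $(0,v_*)$ along some subsequence. Along it, $Q_n^*=(1+o(1))nb_n^+$. For small $\eta$ and large $n$, only indices $\gamma>\beta$ then occur in $G_n(\eta)$. Hence, by (2.1),

$$b_n^+\le D(f)\le(1+\eta)^3b_n^+\qquad\text{on }G_n(\eta).\tag{3.10}$$

Apply Lemma 3.3(b) to every rational $v\in(0,v_*)$ and intersect the resulting dense $G_\delta$ sets. Assertion (ii) follows from (3.10), (i) and closedness.

In (iii) we have $\beta<\xi<\gamma'\le q$. Since $\|h_k\|_{C^\beta}\lesssim k^\beta$, the series (3.2) converges in $C^\beta$, and $w\in W_\beta$ for small $a$. The choice of $\xi$ gives $J_{n,\gamma'}^{-2\xi}\approx\varepsilon_n^2$. By Lemma 3.2(b), $b_n^+\approx a^2\varepsilon_n^2\log n$, with constants independent of $a$. For small $a$, therefore, (3.10) holds for all large $n$. □

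For small $a$, the density in (iii) meets the hypotheses of Theorem 3.1 in [13] but violates its conclusion. The proof given there verifies its condition (3′) by assuming that every model with $\gamma\ge\beta$ gives positive prior mass to a ball of radius $O(\varepsilon_n)$ around $f_0$. In (iii), the model $\gamma'$ eventually misses every such ball, and yet the posterior selects it. The example does not contradict the general theorems in Section 2 of [13].

Finally we allow the weights to depend on $n$.

**Theorem 3.8.** *Let $\lambda_{n,\gamma}$ be arbitrary weights, and suppose that $\varepsilon_n$ is a rate of convergence in probability at every $w\in W_\beta$. Then for each $\gamma\in I$ with $\gamma>\beta$ there is $c>0$ such that, for all large $n$,*

$$\lambda_{n,\gamma}\le\exp\big(-c\,n^{1/(2\beta+1)}\log n\big).$$

*Proof.* Otherwise $\log(1/\lambda_{n,\gamma})\le t_n^{-2}n\varepsilon_n^2\log n$ along an infinite set $N$, for some $t_n\to\infty$. We may assume that $t_n\le(\log n)^{1/4}$. Choose

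$$a_n=\varepsilon_nt_n^{\min(\beta,1)/2},\qquad k_n\approx n\varepsilon_n^2/t_n,$$

with $k_n$ a power of two. Then $a_nk_n^\beta\to0$, so Lemma 3.3(a) provides $w\in W_\beta$ that satisfies (3.3) for infinitely many $n\in N$. For these $n$,

$$Q_n^*\le Q_n(J_{n,\gamma})\lesssim n\varepsilon_n^2\big(t_n+t_n^{-2}\log n\big)=o(k_n\log n).$$

By (2.1), every pair in $G_n(1)$ then has $J\le c_0k_n$, and so $D(f)>ca_n^2$. Since $a_n/\varepsilon_n\to\infty$, this contradicts the assumed rate. □

## 4. Appendix

We first work under the conditions of Theorem 2.1. The function $\psi(x)=\operatorname{sgn}(x)(e^x-1-x)^{1/2}$ is smooth, vanishes at $0$ and has a positive derivative. Also $D(f)=P_0\,\psi(\log(f/f_0))^2$. Hence, by condition (1), for $f,g\in\mathcal P_J$,

$$\sqrt{D(f)}\approx\rho(f,f_0),\qquad\big|\sqrt{D(f)}-\sqrt{D(g)}\big|\lesssim\rho(f,g).\tag{4.1}$$

Let $f_J$ minimize $D$ over $\mathcal P_J$, and let $\Pi_{n,J}$ be the conditional prior of $f$ given $J$. This prior is a mixture of priors satisfying condition (3), so it satisfies (3) as well. The upper bound in (3) is trivial for $\varepsilon>1$. By (4.1) and the triangle inequality,

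$$\rho(f,f_J)\lesssim\sqrt{D(f)}\quad(f\in\mathcal P_J),\qquad\Pi_{n,J}(D\le u)\le(Cu)^{(J-1)/2}\quad(u>0).\tag{4.2}$$

**Lemma 4.1.** *For every $\tau>0$ there is $C$ such that almost surely, for all large $n$, all $J\in\mathcal J_n$ and all $f\in\mathcal P_J$,*

$$|\log R_n(f)+nD(f)|\le\tau nD(f)+CJ.$$

*Proof.* We use Bousquet's inequality [3]. It states that if $Z=\sup_g\sum_{i\le n}g(X_i)$ over a countable class with $P_0g=0$, $|g|\le U$ and $P_0g^2\le\sigma^2$, then

$$P_0^n\Big(Z>EZ+\sqrt{2t(n\sigma^2+2U\,EZ)}+Ut/3\Big)\le e^{-t}.$$

Take $t=3\log n$, and write $\mathbb G(g)=\sum_{i\le n}(g(X_i)-P_0g)$.

First apply the inequality to the centred elements of a countable dense subset of the $L_2$ unit ball of $S_J$. Here $U=2A\sqrt J$ and $\sigma^2=e^A$. Expansion in an orthonormal basis of $S_J$ gives $EZ\le(e^AnJ)^{1/2}$. Since $\log n\lesssim J$, with probability at least $1-n^{-3}$,

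$$|\mathbb G(s)|\lesssim\sqrt{nJ}\,\|s\|_2\qquad\text{for all }s\in S_J.$$

Next apply it to the two centred functions $\pm(\log(f_J/f_0)+b_J)$. Here $U=4A$, $\sigma^2\lesssim b_J$ and $EZ\le\sigma\sqrt n$. With probability at least $1-n^{-3}$,

$$|\mathbb G(\log(f_J/f_0))|\lesssim\sqrt{nb_J\log n}+\log n.$$

There are at most $n$ values of $J$. By the Borel–Cantelli lemma, almost surely both bounds hold for all large $n$ and all $J\in\mathcal J_n$. Since $\log(f/f_J)\in S_J$ and $b_J\le D(f)$, we obtain from (4.2) that

$$|\log R_n(f)+nD(f)|=|\mathbb G(\log(f/f_0))|\lesssim\sqrt{nJD(f)}+J.$$

The inequality between arithmetic and geometric means finishes the proof. □

*Proof of Theorem 2.1.* Choose $\tau\in(0,1/4)$ with $(1-2\tau)(1+\eta)>1+3\tau$, and work on the event of Lemma 4.1. Put $\pi_J=\frac J2\log\frac nJ$ and $m_J=\int R_n\,d\Pi_{n,J}$.

On the ball $\rho(f,f_J)\le\sqrt{J/n}$, (4.1) gives $D(f)\le(1+\tau)b_J+CJ/n$. By Lemma 4.1 and condition (3),

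$$m_J\ge\exp\big(-(1+3\tau)nb_J-\pi_J-CJ\big).\tag{4.3}$$

By (4.2), and because $\log n\lesssim J$,

$$\int e^{-\tau nD}\,d\Pi_{n,J}\le\int_0^\infty e^{-u}\Big(\frac{Cu}n\Big)^{(J-1)/2}du\le\Big(\frac{CJ}n\Big)^{(J-1)/2}\le e^{-\pi_J+CJ}.$$

Lemma 4.1 therefore gives, for every $t\ge0$,

$$\int_{D\ge t}R_n\,d\Pi_{n,J}\le\exp\big(-(1-2\tau)nt-\pi_J+CJ\big).\tag{4.4}$$

For $t=b_J$ the left side is $m_J$. By condition (4), $CJ\le\tau\pi_J$ for large $n$, and so

$$e^{-(1+3\tau)Q_n(J)}\le\Lambda_n(J)\,m_J\le e^{-(1-2\tau)Q_n(J)}.$$

The posterior probability that $Q_n(J)>(1+\eta)Q_n^*$ is thus at most

$$n\exp\big(-[(1-2\tau)(1+\eta)-1-3\tau]\,Q_n^*\big).$$

This tends to zero, since $Q_n^*\ge n^\alpha$ for large $n$.

Now condition on $J$. Take $t=(1+\eta)b_J+C_1J/n$ in (4.4) and divide by (4.3). For $C_1$ large, the conditional posterior probability of $\{D\ge t\}$ is at most $e^{-J}$.

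Finally, let $0<c<1$. The set $\{f\in\mathcal P_J:D(f)<cJ/n\}$ is empty unless $nb_J\le J$. In that case (4.3) gives $m_J\ge e^{-CJ}(J/n)^{J/2}$, while $R_n\le e^{CJ}$ on $\mathcal P_J$. By (4.2), the conditional posterior probability of the set is at most $e^{CJ}\sqrt n\,c^{(J-1)/2}$, with $C$ independent of $c$. For small $c$ this is at most $e^{-J}$.

Since $J\ge n^\alpha$, both conditional bounds tend to zero uniformly in $J$. The remaining inequality $D(f)\ge b_J$ holds by definition. □

*Proof of Lemma 3.1.* We have $|c(\theta)-c(\theta')|\le\|\theta-\theta'\|_\infty$ and $c(0)=0$, which gives condition (1). Condition (2) follows from $\|\theta^TB\|_\infty\le\|\theta\|_2$ and (3.1). Condition (4) follows from $I\subset[\gamma_0,q]$.

For (3), the spline $\log f_\theta-\log f_{\theta'}$ has coefficient vector $\theta-\theta'$ plus a multiple of $(1,\ldots,1)$, and these two vectors are orthogonal. Hence

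$$J^{-1/2}\|\theta-\theta'\|_2\lesssim\rho(f_\theta,f_{\theta'})\le2\|\theta-\theta'\|_\infty.$$

A Euclidean ball of radius $C\sqrt J\varepsilon$ in dimension $J-1$ has volume at most $(C'\varepsilon)^{J-1}$, which gives the upper bound in (3). For the lower bound, the $\rho$-ball of radius $\varepsilon$ around $f_{\theta'}$ contains the image of $(1-t)\theta'+t\Theta_J\subset\Theta_J$, where $t=\varepsilon/(4M)$. The volume of $\Theta_J$ is at least $d_2^{-J}$, so this set has prior mass at least $(td_1/d_2)^J$.

Since $S_J$ contains the constants, $\rho(f_\theta,f_0)\ge\operatorname{dist}_2(w,S_J)$ for every $\theta$. Conversely, a best uniform approximation $s\in S_J$ of $w$ has $\|s\|_\infty\le2m$. After their mean is subtracted, its coefficients are bounded by $4mC_q\le M$. The resulting $f_\theta\in\mathcal P_J$ satisfies $\rho(f_\theta,f_0)\le2\|s-w\|_\infty$. Now apply (4.1). □

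*Proof of Lemma 3.2.* Let $w=\sum_la_lh_l$, where $l$ runs over the powers of two and $\sum|a_l|<\infty$. Put

$$\Omega(t)=\sum_l|a_l|\min\big(1,(l/t)^q\big).$$

Approximating each $h_l$ either by $0$ or by means of (3.1) gives $\operatorname{dist}_\infty(w,S_J)\lesssim\Omega(J)$. We claim that, for every power of two $k\ge qJ$,

$$\operatorname{dist}_2(w,S_J)\ge\frac{|a_k|}4-C\,\frac Jk\,\Omega(k).\tag{4.5}$$

Let $\Delta$ be the forward difference with step $1/(2k)$, and let $F$ be the union of the open left halves of the knot intervals. Every $s\in S_J$ has $\Delta^qs=0$ on $F$. Therefore

$$\Big|\int_Fh_k\,\Delta^qw\Big|\le2^q\|w-s\|_2.$$

We have $\Delta^qh_k=(-2)^qh_k$ and $\int_Fh_k^2=1/4+O(J/k)$. For $l\ne k$, the function $\Delta^qh_l$ is a shifted cosine of frequency $l$, with amplitude

$$|2\sin(\pi l/(2k))|^q\lesssim\min\big(1,(l/k)^q\big).$$

As $|l\pm k|\ge k/2$, its integral against $h_k$ over any interval is $O(1/k)$ times this amplitude. Summing over $l$ and over the at most $J$ intervals of $F$ proves (4.5).

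Part (a) is the case of a single term. In (b), $\Omega(t)\approx at^{-\xi}(\log t)^{\nu/2}$ for $t\ge2$, because $0<\xi<q$. In particular $\Omega(k)\lesssim a_k$. If $k$ is the first power of two above a sufficiently large fixed multiple of $J$, then (4.5) gives $\operatorname{dist}_2(w,S_J)\ge a_k/8\gtrsim\Omega(J)$. Lemma 3.1 yields (b). □

*Proof of Lemma 3.3.* Let $W^\circ$ be the set of $g\in C^\infty[0,1]$ with $\|g\|_{C^\beta}<L$ and $\|g\|_\infty<m$. It is dense in $W_\beta$. Indeed, if $w\in W_\beta$ and $\chi$ is a smooth probability density with compact support in $(0,1)$, then the functions

$$x\mapsto(1-t)\int w\big((1-t)x+ty\big)\chi(y)\,dy$$

belong to $W^\circ$ and converge uniformly to $w$ as $t\downarrow0$.

Suppose that $O_n$, $n\in N$, are open subsets of $W_\beta$, and that every $g\in W^\circ$ is a uniform limit of points $w_n\in O_n$. Then each union $\bigcup_{n\ge n_0}O_n$ is open and dense. By Baire's theorem, a generic $w$ lies in infinitely many $O_n$. We apply this twice, using that $w\mapsto b_J(w)$ is continuous because $\Theta_J$ is compact.

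Fix $g\in W^\circ$. Since $\beta<q$, (3.1) gives

$$\max_{J\in\mathcal J_n}\operatorname{dist}_\infty(g,S_J)=O(n^{-q/(2q+1)})=o(\varepsilon_n).$$

Let $a\ge0$, let $k$ be a power of two, and suppose that $w=g+ah_k\in W_\beta$. By Lemmas 3.1 and 3.2(a), for $J\in\mathcal J_n$,

$$\sqrt{b_J(w)}\le Ca+o(\varepsilon_n),\qquad\text{and}\qquad\sqrt{b_J(w)}\ge ca-o(\varepsilon_n)\ \text{ if }J\le c_0k.\tag{4.6}$$

Only the remainder terms depend on $g$.

For (a), let $O_n$ be the open set defined by (3.3). Since $a_nk_n^\beta\to0$, the functions $g+a_nh_{k_n}$ converge to $g$ in $C^\beta$ along $N$. By (4.6) and $a_n\ge\varepsilon_n$, they eventually lie in $O_n$, for a choice of the constants in (3.3) that does not depend on $g$.

For (b), let

$$O_n=\Big\{w\in W_\beta:\Big|\frac{b_n^+(w)}{\varepsilon_n^2\log n}-v\Big|<\frac1n\Big\}.$$

Let $\gamma'$ be the least element of $I$ above $\beta$, and let $k_n$ be the least power of two with $J_{n,\gamma'}\le c_0k_n$. Uniformly in $0\le a\le\varepsilon_n\log n$,

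$$\|ah_{k_n}\|_{C^\beta}\lesssim\varepsilon_n\,n^{\beta/(2\gamma'+1)}\log n\longrightarrow0.$$

By (4.6), the continuous function $a\mapsto b_n^+(g+ah_{k_n})$ is $o(\varepsilon_n^2)$ at $a=0$, and is at least a constant times $\varepsilon_n^2(\log n)^2$ at $a=\varepsilon_n\log n$. For large $n$ it therefore takes the value $v\varepsilon_n^2\log n$. This gives points of $O_n$ converging to $g$. □
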